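\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\vol}{vol}

\title{Social-Inverse Revisited: Generalization by a Volume Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a learned weight vector is scaled up, perturbed by Gaussian noise, and passed to an approximation algorithm, how much machinery does it take to show that the resulting decisions generalize? For the Social-Inverse framework, Tong (2022) proves such a bound with the PAC-Bayesian theorem. In this paper, we derive the same bound, with the same constants and simultaneously for all admissible weights, directly from the inequalities of Hoeffding and Markov. The weights on which the sample is misleading occupy a small volume, and a unit Gaussian rarely hits a set of small volume, wherever it is centered. No change of measure or KL divergence is needed. The argument also replaces the squared norm in the complexity term by a sum of logarithms, and the same two inequalities give a short proof of the accompanying realizability theorem.
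\end{abstract}

\section{Introduction}

\textbf{Learning to manage contagions.} Two standard tasks on a social network are to spread a cascade \cite{kempe} and to block one \cite{budak}. Social-Inverse \cite{tong22} addresses the case where the diffusion model is hidden and the available examples solve one task while the agent faces the other. It scores decisions by a weighted sum over sampled subgraphs, learns the weights, adds Gaussian noise, and approximately maximizes the score.

\textbf{The generalization bound.} The main theorem about this framework \cite[Theorem 1]{tong22} bounds its expected loss by an empirical margin loss plus complexity terms. The proof, which is the only one we know of, follows McAllester's scheme for structured prediction \cite{mca07}. It imports the PAC-Bayesian theorem, evaluates a KL divergence between Gaussians, and expands the perturbed score term by term to place the prediction within the margin. The imported theorem carries the statistical work. Its usual proof requires an exponential moment estimate for the squared deviation, Markov's inequality, a change of measure, and Jensen's inequality.

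\textbf{Contribution.} We give a complete proof that takes about a page and avoids that theorem. PAC-Bayesian margin bounds are designed to avoid paying for each coordinate of the weight vector. Our observation is that Social-Inverse has already paid: whenever the bound is nontrivial, its scale factor makes every coordinate of the Gaussian mean larger than two. A plain volume estimate, of the kind used by Blanchard and Fleuret \cite{bf}, is therefore enough. The margin step, whose idea we keep from Tong, becomes one chain of three inequalities. We also prove the realizability theorem \cite[Theorem 2]{tong22} without the Hilbert-space concentration used there.

\textbf{Roadmap.} Sec.~\ref{sec:pre} fixes the setting, Sec.~\ref{sec:main} states the results, and Sec.~\ref{sec:further} discusses their scope. All proofs are in Appendix~\ref{app:proofs}, and earlier work is credited in detail in Appendix~\ref{app:related}.

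\section{Preliminaries}\label{sec:pre}

\subsection{Management tasks}
The target task has a finite query space $\X$ and a finite decision space $\Y$. A \emph{realization} $r$ is a weighted subgraph of the network, and the \emph{kernel} $f_r(X,Y)\ge0$ is the value of decision $Y$ for query $X$ in $r$. In diffusion enhancement, for instance, it counts the nodes of $X$ reachable from $Y$. A diffusion model is a distribution over realizations, and the hidden model $\M_{true}$ defines the objective
\[
F(X,Y)=\E_{r\sim\M_{true}}[f_r(X,Y)].
\]
A loss $l:\X\times\Y\to[0,1]$ is fixed. The training queries $X_1,\dots,X_m$ are iid from a distribution $\D$ over $\X$, and each comes with a decision for a source task.

\subsection{Social-Inverse}
The framework of \cite{tong22} has three steps.
\begin{itemize}
\item \textbf{Hypothesis design.} Draw $R_K=(r_1,\dots,r_K)$ iid from a chosen distribution $\M_{em}$. Each $v\in\mathbb R^K$ defines a score $H_v(X,Y)=\sum_{p=1}^K v_pf_{r_p}(X,Y)$.
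\item \textbf{Training.} Compute a vector $w\ge0$ from the training data, and draw $v$ from the Gaussian $Q$ with mean $\gamma w$ and identity covariance.
\item \textbf{Inference.} Answer a query $X$ with the output $Y_{v,X}$ of a fixed algorithm of ratio $\alpha\in(0,1]$:
\begin{equation}\label{eq:oracle}
H_v(X,Y_{v,X})\ge\alpha\max_{Y\in\Y}H_v(X,Y)\qquad\text{whenever }v\ge0.
\end{equation}
Apart from this guarantee, $Y_{v,X}$ may be any measurable function of $v\in\mathbb R^K$.
\end{itemize}

\begin{definition}[\textbf{Risks}]
The true and empirical risks of a single vector $v$ are
\[
L(v)=\E_{X\sim\D}[l(X,Y_{v,X})],\qquad \widehat L(v)=\frac1m\sum_{i=1}^m l(X_i,Y_{v,X_i}).
\]
The generalization error of Social-Inverse is $\Lc=\E_{v\sim Q}[L(v)]$.
\end{definition}

\begin{definition}[\textbf{Margin}]
For $\beta\in(0,\alpha)$, the margin set and the empirical margin risk are
\begin{align*}
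I_{w,X,\beta}&=\big\{Y\in\Y:\ H_w(X,Y)\ge(\alpha-\beta)\,H_w(X,Y_{w,X})\big\},\\
\Lc_{em}(w,\beta)&=\frac1m\sum_{i=1}^m\ \max_{Y\in I_{w,X_i,\beta}}l(X_i,Y).
\end{align*}
\end{definition}

\subsection{Standard inequalities}
Besides the Markov and Cauchy--Schwarz inequalities, we use two textbook facts. The first is Hoeffding's inequality \cite{hoeffding}: if $\overline Z$ is the average of $n$ iid variables in $[0,b]$ and $s\ge0$, then each of the events $\overline Z>\E\overline Z+s$ and $\overline Z<\E\overline Z-s$ has probability at most $e^{-2ns^2/b^2}$. The second is that a standard Gaussian $Z$ satisfies $\Pr[|Z|>t]\le2e^{-t^2/2}$ for $t\ge0$.

\section{Generalization analysis}\label{sec:main}

\subsection{General loss}
We begin with the main theorem. Throughout, $\norm{\cdot}$ is the Euclidean norm.

\begin{theorem}[{\cite[Theorem 1]{tong22}}]\label{thm:bound}
Fix $R_K$, $m\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the training queries,
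\begin{equation}\label{eq:bound}
\Lc\le\Lc_{em}(w,\beta)+\frac{\norm w^2}{m}+\sqrt{\frac{\gamma^2\norm w^2/2+\ln(m/\delta)}{2(m-1)}}
\end{equation}
holds simultaneously for all $\beta\in(0,\alpha)$ and all $w\ge0$ for which the scale factor
\begin{equation}\label{eq:gamma}
\gamma=\frac{\alpha^2+1}{\alpha\beta\min_p|w_p|}\sqrt{2\ln\frac{2mK}{\norm w^2}}
\end{equation}
is defined.
\end{theorem}

The proof (Appendix~\ref{app:bound}) considers two subsets of $\mathbb R^K$. One is the set $B$ of vectors whose empirical risk badly underestimates their true risk. It does not depend on $w$ or $\beta$, and its volume is at most $1/m$ with probability at least $1-\delta$. The other is a cube $C$ around $\gamma w$ on which $\widehat L\le\Lc_{em}$. Every vector in $C\setminus B$ has true risk not much above $\Lc_{em}$, and the Gaussian rarely falls anywhere else. Since one event serves all $w$, the weights may be learned by any method and from any source task.

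\begin{remark}[\textbf{Signs}]
The condition $w\ge0$ is not repeated in the statement in \cite{tong22}, but it is a constraint of the training program there, and the proof of Lemma 2 there relies on it. Appendix~\ref{app:sign} shows that the bound is false without it.
\end{remark}

\begin{remark}[\textbf{A logarithmic complexity term}]\label{rem:log}
In the nontrivial range $\norm w^2<m$, Theorem~\ref{thm:bound} remains true when $\gamma^2\norm w^2/2$ is replaced by either one of
\[
\frac13+\gamma\norm w_1\qquad\text{and}\qquad\frac13+2\sum_{p=1}^K\ln\frac{3\gamma w_p}{2}.
\]
The first is always smaller than the original term. The second depends logarithmically, rather than quadratically, on $1/\beta$ and on the ratios between the weights.
\end{remark}

\subsection{Approximation loss}
We next turn to whether some weight makes the margin loss small. The relevant loss is
\[
l_{\mathrm{approx}}(X,Y)=1-\frac{F(X,Y)}{\max_{Y'\in\Y}F(X,Y')}.
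\]
Let $\rho(r)=\M_{true}(r)/\M_{em}(r)$ be the density of the true model with respect to $\M_{em}$. Suppose that $\Delta=\sup_r\rho(r)\cdot\max f/\min f$ is finite, where $\max f$ and $\min f>0$ are the extreme values of the kernel over all $(r,X,Y)$.

\begin{theorem}[{cf.\ \cite[Theorem 2]{tong22}}]\label{thm:real}
Let $\epsilon,\delta_1,\delta_2\in(0,1)$, $\beta\in(0,\alpha)$, and $K\ge\frac{\Delta^2}{2\epsilon^2}\ln\frac{2|\Y|}{\delta_1\delta_2}$. With probability at least $1-\delta_1$ over $R_K$, some $w\ge0$ satisfies
\[
\Pr_{X\sim\D}\Big[\max_{Y\in I_{w,X,\beta}}l_{\mathrm{approx}}(X,Y)\le1-\frac{\alpha(\alpha-\beta)(1-\epsilon)}{1+\epsilon}\Big]\ge1-\delta_2.
\]
\end{theorem}

\begin{remark}
Tong takes $K=O\big(\Delta^2\epsilon^{-2}\delta_2^{-2}\ln(|\Y|/\delta_1)\big)$. Since $\ln(2/\delta_2)\le\delta_2^{-2}$ and the case $|\Y|=1$ is trivial, Theorem~\ref{thm:real} implies that result and makes the dependence on $1/\delta_2$ logarithmic.
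\end{remark}

\section{Further discussion}\label{sec:further}

\textbf{Future directions.} The volume estimate needs only a tail bound for each fixed vector and an upper bound on the density of the noise. It could therefore be tried with variance-sensitive tail bounds or with other perturbations. It would also be interesting to know whether the terms in Remark~\ref{rem:log} are useful as regularizers.

\textbf{Limitations.} Our proof pays for every coordinate. This is free under Equation~\ref{eq:gamma}, but it does not recover margin bounds such as that of \cite{mca07}, where most coordinates may be close to zero. We do not revisit the computational results or the experiments of \cite{tong22}.

\begin{thebibliography}{99}
\bibitem{kempe} D.~Kempe, J.~Kleinberg, and \'E.~Tardos, ``Maximizing the spread of influence through a social network,'' in \emph{KDD}, 2003.
\bibitem{budak} C.~Budak, D.~Agrawal, and A.~El~Abbadi, ``Limiting the spread of misinformation in social networks,'' in \emph{WWW}, 2011.
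\bibitem{tong22} G.~Tong, ``Social-Inverse: Inverse decision-making of social contagion management with task migrations,'' in \emph{NeurIPS}, 2022. arXiv:2209.10493.
\bibitem{mca07} D.~McAllester, ``Generalization bounds and consistency for structured labeling,'' in \emph{Predicting Structured Data}, MIT Press, 2007.
\bibitem{bf} G.~Blanchard and F.~Fleuret, ``Occam's hammer: a link between randomized learning and multiple testing FDR control,'' arXiv:math/0608713, 2006.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{hj} J.~Honorio and T.~Jaakkola, ``Structured prediction: From Gaussian perturbations to linear-time principled algorithms,'' in \emph{UAI}, 2016. arXiv:1508.00945.
\bibitem{wu} Y.~Wu, M.~Lan, S.~Sun, Q.~Zhang, and X.~Huang, ``A learning error analysis for structured prediction with approximate inference,'' in \emph{NIPS}, 2017.
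\bibitem{usco} G.~Tong, ``USCO-Solver: Solving undetermined stochastic combinatorial optimization problems,'' in \emph{NeurIPS}, 2021. arXiv:2107.07508.
\bibitem{parmentier} A.~Parmentier, ``Learning structured approximations of combinatorial optimization problems,'' arXiv:2107.04323, 2021.
\bibitem{mca99} D.~McAllester, ``Some PAC-Bayesian theorems,'' \emph{Machine Learning}, vol.~37, pp.~355--363, 1999.
\bibitem{rr} A.~Rahimi and B.~Recht, ``Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning,'' in \emph{NIPS}, 2008.
\bibitem{qrts} G.~Tong, P.~Zhao, and M.~Samizadeh, ``Query-decision regression between shortest path and minimum Steiner tree,'' arXiv:2402.02211, 2024.
\end{thebibliography}

\appendix

\section{Notations}
Only the target task enters the analysis, so we omit the task labels of \cite{tong22}.
\begin{center}
\begin{tabular}{lll}
\toprule
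Symbol & Description & Symbol in \cite{tong22}\\
\midrule
$w$ & learned weight & $\widetilde{\mathbf w}$\\
$v$ & perturbed weight & $\overline{\mathbf w}$\\
$\alpha$ & ratio of the inference algorithm & $\widetilde\alpha$\\
$Y_{v,X}$ & prediction & $Y^{\widetilde\alpha}_{R_K,\overline{\mathbf w},X}$\\
$F$ & true objective & $f_{\M_{true}}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:bound}}\label{app:bound}
We use two lemmas, proved in Secs.~\ref{app:vol} and~\ref{app:margin}. The first says that misleading vectors occupy little Lebesgue volume. The second says that a small relative perturbation keeps the prediction within the margin.

\begin{lemma}\label{lem:vol}
Let $\psi:[1,\infty)^K\to[0,\infty)$ satisfy $\int e^{-\psi(v)}dv\le1$. With probability at least $1-\delta$, the set
\[
B=\bigg\{v\in[1,\infty)^K:\ L(v)>\widehat L(v)+\sqrt{\frac{\psi(v)+\ln(m/\delta)}{2m}}\bigg\}
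\]
has volume at most $1/m$.
\end{lemma}

\begin{lemma}\label{lem:margin}
Let $\mu$ be a positive multiple of $w\ge0$. If $|v_p-\mu_p|\le\beta\mu_p/2$ for all $p$, then $Y_{v,X}\in I_{w,X,\beta}$ for all $X$, and hence $\widehat L(v)\le\Lc_{em}(w,\beta)$.
\end{lemma}

Apply Lemma~\ref{lem:vol} with $\psi(v)=\frac23\norm v_1$, which is allowed because $\int_1^\infty e^{-2x/3}dx=\frac32e^{-2/3}<1$. Fix a sample with $\vol(B)\le1/m$, and then take any admissible $w$ and $\beta$. Since $\Lc\le1$, we may assume $\norm w^2<m$. Put
\[
\mu=\gamma w,\qquad t=\sqrt{2\ln(2mK/\norm w^2)},\qquad A=\norm\mu_1+\ln(m/\delta).
\]
Then $t>\sqrt{2\ln2}>7/6$, and Equation~\ref{eq:gamma} together with $\alpha^2+1\ge2\alpha$ gives
\begin{equation}\label{eq:large}
\mu_p\ge2t/\beta>2t>7/3\qquad\text{for all }p.
\end{equation}

Let $C=\{v:\norm{v-\mu}_\infty\le t\}$. By Equation~\ref{eq:large}, every $v\in C$ satisfies the hypothesis of Lemma~\ref{lem:margin} and has $1\le v_p\le\frac32\mu_p$, so that $\psi(v)\le\norm\mu_1$. Therefore
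\[
L(v)\le\Lc_{em}(w,\beta)+\sqrt{A/(2m)}\qquad\text{for all }v\in C\setminus B.
\]
The remaining vectors have $L(v)\le1$ and carry little mass. By the Gaussian tail bound, and because the density of $Q$ is at most $(2\pi)^{-K/2}<1/\sqrt6$,
\[
Q(\mathbb R^K\setminus C)\le2Ke^{-t^2/2}=\frac{\norm w^2}{m},\qquad Q(B)\le\frac1{\sqrt6\,m}.
\]
Averaging over $v\sim Q$ and applying Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:final}
\Lc-\Lc_{em}(w,\beta)-\frac{\norm w^2}{m}
\le\sqrt{\frac A{2m}}+\frac1{\sqrt6\,m}
\le\sqrt{\Big(A+\frac13\Big)\Big(\frac1{2m}+\frac1{2m^2}\Big)}
\le\sqrt{\frac{A+1/3}{2(m-1)}}.
\end{equation}
Finally, $x+\frac13\le x^2/2$ for $x\ge7/3$. Equation~\ref{eq:large} thus gives $\norm\mu_1+\frac13\le\norm\mu^2/2=\gamma^2\norm w^2/2$, and Equation~\ref{eq:bound} follows. \qed

\subsubsection{Proof of Lemma \ref{lem:vol}}\label{app:vol}
By Hoeffding's inequality, each fixed $v\in[1,\infty)^K$ belongs to $B$ with probability at most $(\delta/m)e^{-\psi(v)}$. Integrating over $v$ gives $\E[\vol(B)]\le\delta/m$, and Markov's inequality gives $\Pr[\vol(B)>1/m]\le\delta$. \qed

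\subsubsection{Proof of Lemma \ref{lem:margin}}\label{app:margin}
The kernels and $v$ are nonnegative, so the hypothesis and Equation~\ref{eq:oracle} give
\[
\big(1+\tfrac\beta2\big)H_\mu(X,Y_{v,X})\ \ge\ H_v(X,Y_{v,X})\ \ge\ \alpha H_v(X,Y_{w,X})\ \ge\ \alpha\big(1-\tfrac\beta2\big)H_\mu(X,Y_{w,X}).
\]
Since $\alpha\frac{1-\beta/2}{1+\beta/2}\ge\alpha(1-\beta)\ge\alpha-\beta$ and $H_\mu$ is a positive multiple of $H_w$, we have $Y_{v,X}\in I_{w,X,\beta}$. \qed

\subsection{Proof of Remark \ref{rem:log}}
The first replacement is Equation~\ref{eq:final}. For the second, take $\psi(v)=2\sum_p\ln v_p$, which is allowed because $\int_1^\infty x^{-2}dx=1$. On $C$ we have $\psi(v)\le2\sum_p\ln(3\mu_p/2)$, so Equation~\ref{eq:final} holds with this sum in place of $\norm\mu_1$ in the definition of $A$. \qed

\subsection{Proof of Theorem \ref{thm:real}}
Take $w_p=\rho(r_p)/K$. For fixed $X$ and $Y$, the ratio $H_w(X,Y)/F(X,Y)$ is an average of $K$ iid variables in $[0,\Delta]$ with mean one. Call $X$ \emph{bad} if this ratio lies outside $[1-\epsilon,1+\epsilon]$ for some $Y$. By Hoeffding's inequality and a union bound over $Y$, each $X$ is bad with probability at most $2|\Y|e^{-2K\epsilon^2/\Delta^2}\le\delta_1\delta_2$. The expected $\D$-measure of the bad queries is thus at most $\delta_1\delta_2$. By Markov's inequality, this measure is at most $\delta_2$ with probability at least $1-\delta_1$.

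If $X$ is not bad and $Y\in I_{w,X,\beta}$, then
\[
(1+\epsilon)F(X,Y)\ge H_w(X,Y)\ge\alpha(\alpha-\beta)\max_{Y'}H_w(X,Y')\ge\alpha(\alpha-\beta)(1-\epsilon)\max_{Y'}F(X,Y'),
\]
which is the required bound on $l_{\mathrm{approx}}(X,Y)$. \qed

\section{An illustration of the sign condition}\label{app:sign}
Consider diffusion enhancement with budget one on a graph with nodes $a$, $b$ and $N$ targets, where the only query is the set of targets. In $r_1$, node $a$ points to one target, and in $r_2$ to none. In both, $b$ points to all targets, and there are no other edges. The kernel pair $(f_{r_1},f_{r_2})$ is then $(1,0)$ for $\{a\}$, $(N,N)$ for $\{b\}$, $(1,1)$ for a single target, and $(0,0)$ for the empty set. Let the loss be $0$ on $\{a\}$ and $1$ elsewhere.

Take exact inference, $\beta=1/2$ and $w=(1,-1)$. Only $\{a\}$ is within the margin, so $\Lc_{em}=0$. As $\gamma=4\sqrt{2\ln(2m)}$, for any $\delta$ we can fix $m$, independently of $N$, so that the right side of Equation~\ref{eq:bound} is below $1/4$. Under $v=(\gamma+Z_1,-\gamma+Z_2)$ with independent standard Gaussians $Z_1,Z_2$, decision $\{b\}$ outscores $\{a\}$ whenever $N(Z_1+Z_2)>\gamma+Z_1$. The probability of this event tends to $1/2$ as $N\to\infty$. For large $N$, Equation~\ref{eq:bound} therefore fails on every sample.

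\section{Related works}\label{app:related}

\textbf{Margin bounds with Gaussian perturbations.} The form of Theorem~\ref{thm:bound}, and the coordinatewise tail bound that produces the term $\norm w^2/m$, go back to McAllester \cite{mca07}; see also Honorio and Jaakkola \cite[Theorem 1]{hj}. Wu \textit{et al.} \cite{wu} study such bounds under approximate inference. The multiplicative margin, and the idea that small relative perturbations keep predictions inside it, are due to Tong \cite{usco,tong22}. Lemma~\ref{lem:margin} is a shorter rendering of that step. All of these analyses rest on the PAC-Bayesian theorem. Parmentier \cite{parmentier} instead treats Gaussian-perturbed losses by classical learning theory over a bounded parameter set, obtaining an excess risk bound that is linear in the dimension.

\textbf{Measuring the bad hypotheses.} Integrating a pointwise failure probability and applying Markov's inequality is an old device, closely related to McAllester's quantifier reversal \cite{mca99}. Lemma~\ref{lem:vol} is essentially the constant-volume warm-up to Occam's hammer \cite[Proposition 2]{bf}, which Blanchard and Fleuret put forward as an alternative to PAC-Bayesian analysis. We claim no novelty for the device. What is new here, to our knowledge, is that its most basic case already yields Tong's bound with its exact constants, owing to Equation~\ref{eq:large}.

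\textbf{Random features.} The importance weights in the proof of Theorem~\ref{thm:real}, and the passage from approximate scores to approximate decisions, are those of \cite{tong22}, where the concentration argument follows Rahimi and Recht \cite{rr}. Tong, Zhao and Samizadeh \cite[Theorem 2]{qrts} use pointwise concentration for a related realizability result, with a dimension that also grows with $\ln|\X|$. Measuring the bad queries by $\D$ avoids that term.

\end{document}
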